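# Client Selection without Strategy Search in Smooth Federated Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The best client selection strategy in federated learning depends on the data, and the usual remedy is to try candidates one by one. We show that this search can be avoided. Consider $M$ devices that return exact losses and gradients, one evaluation per communication. Assume only that their average is $L$-smooth with initial gap at most $\Delta$. We describe a strategy $s$ by its cohort size $C_s$ and by the bias $\delta_s$ and deviation $V_s$ with which it estimates gradient differences. Given any $K$ strategies, and without knowing any $\delta_s$ or $V_s$, our algorithm finds an $\varepsilon$-stationary point in

$$\mathcal O\Big(M+M\log K+\min_s\big(M\delta_s+\sqrt{MC_s}\,V_s+C_sL\big)\frac{\Delta}{\varepsilon^2}\Big)$$

expected communications. The dependence on $K$ is additive and logarithmic, so the list may contain all cohorts of a given size. The cost also never exceeds a constant times the gradient descent bound $M(1+L\Delta/\varepsilon^2)$. We prove a matching worst-case lower bound for randomized algorithms in high dimension. It holds for a common cohort size $C\le M/2$ when $K\le\binom MC$ and $L\Delta/\varepsilon^2$ is at least a constant times $(1+\ln K)^{14}$. For strongly convex objectives, we give an accelerated variant with the same additive term.

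## 1 Introduction

In federated learning (McMahan et al., 2017), a server and $M$ devices solve

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^Mf_m(x)\Big],\tag{1}$$

where only device $m$ can evaluate $f_m$. Contacting all devices at every step is expensive, so the server usually works with a small cohort. Many rules for choosing the cohort exist, and none is best on all data. Two questions follow. How much communication can a rule save when it suits the data? How much of the saving is lost when we do not know which rule that is?

### 1.1 Sampling with a Known Strategy

**Unbiased Sampling.** SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) combine occasional full gradients with sampled gradient differences. Tyurin et al. (2022) extended PAGE to general unbiased samplings. In our notation, their complexity is $\mathcal O(M+(\sqrt{MC}\,V+CL)\Delta/\varepsilon^2)$. The sampling is supplied in advance, and its variance constant sets the stepsize.

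**Biased Sampling.** Rules such as taking the devices with the largest losses are biased. The analysis of Cho et al. (2022) bounds the effect of this bias by a term that does not vanish. Wang and Ji (2022) study general participation patterns under bounded gradient heterogeneity.

**A Known Representative.** Suppose that the Hessian of one accessible function is $\delta$-close to that of $f$. Then $\mathcal O(\delta\Delta/\varepsilon^2)$ full gradients suffice; see, for example, Jiang et al. (2025). Such similarity is also exploited by Shamir et al. (2014), Kovalev et al. (2022) and Woodworth et al. (2023). These methods are told which function to trust.

### 1.2 Learning the Strategy

Online learning can tune sampling probabilities (Zhao et al., 2021), including mixtures of given distributions (Borsos et al., 2019). These results bound regret in the variance of an unbiased, importance-weighted estimator. Other methods search for a subset whose gradients approximate those of the population (Mirzasoleiman et al., 2020; Balakrishnan et al., 2022; Zhang et al., 2026). We know of no earlier communication bound that competes with the best of many biased strategies at an additive logarithmic cost.

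### 1.3 Strategy-Agnostic Frameworks

Our starting point is the work of Anonymous (n.d.). Its authors observe that good performance requires a search across strategies. They propose PPBC, which accepts almost any strategy and corrects its bias through periodic full aggregations. With exact gradients, their non-convex communication bound is

$$\mathcal O\Big(\frac{M^2}{C}\,\alpha L\Delta\Big(\frac{\delta_1}{\varepsilon^2}+\frac{\delta_2}{\varepsilon^4}\Big)\Big).$$

In their notation, $\delta_1,\delta_2$ measure gradient heterogeneity and $\alpha\ge1$ limits the weights. The bound does not depend on how well the strategy fits the data. It therefore gives no credit for a good choice, and making the choice is left to the user.

### 1.4 Our Contribution

We answer both questions in the worst case, for exact oracles and a smooth average $f$.

- **One run competes with all strategies.** Our method attains the bound of the best of $K$ strategies, biased or unbiased, at an extra cost equal to $\mathcal O(\log K)$ full aggregations (Theorem 3.3). The other strategies may be arbitrarily bad.
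- **The list may be exponentially long.** Competing with every equally weighted cohort of size $C$ costs an extra $\mathcal O(MC\log(eM/C))$ communications, although the server's computation grows with the list (Corollary 3.4).
- **Acceleration is possible.** For strongly convex $f$, we obtain an accelerated linear rate with the same additive term (Theorem 3.5).
- **The non-convex bound is tight.** Under the restrictions listed in the abstract, the terms for bias, deviation, cohort size and search are all necessary up to absolute constants (Theorem 3.6).

## 2 Setup

In one *communication*, the server sends a point $x$ to a device $m$ and receives $(f_m(x),\nabla f_m(x))$. A *full aggregation* consists of $M$ communications at one point. Devices that are not contacted do nothing. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

**Assumption 2.1.** Each $f_m$ is continuously differentiable, and $\nabla f$ is $L$-Lipschitz.

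**Assumption 2.2.** The initial point satisfies $f(x^0)-\inf f\le\Delta$, and $f$ is either

(a) possibly **non-convex**, or

(b) **$\mu$-strongly convex**.

The server knows $L$, $\Delta$ and, in case (b), $\mu$. We bound neither the smoothness of the individual $f_m$ nor their heterogeneity.

A *cohort* is a vector $\pi\in\mathbb R^M$. Its size is the number of nonzero entries, and its objective is $f_\pi=\sum_m\pi_mf_m$. For a function $\varphi$, write

$$G\varphi(x,y)=\nabla\varphi(y)-\nabla\varphi(x),\qquad R\varphi(x,y)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle,$$

and let $\mathcal D\varphi=(G\varphi,R\varphi)$.

**Definition 2.3.** At the start of each epoch, a *strategy* $s$ outputs a distribution $P_s$ on cohorts of size at most a known $C_s\in\{1,\dots,M\}$. It may use everything the server has seen. Its *bias* $\delta_s$ and *deviation* $V_s$ are the least numbers in $[0,\infty]$ such that, for all its outputs and all $x,y$, the error $e_\pi=G(f_\pi-f)(x,y)$ satisfies

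$$\|\mathbb E_{\pi\sim P_s}e_\pi\|\le\delta_s\|x-y\|,\qquad \mathbb E_{\pi\sim P_s}\|e_\pi-\mathbb Ee_\pi\|^2\le V_s^2\|x-y\|^2.$$

Its *price* is

$$\Lambda_s=\delta_s+V_s\sqrt{C_s/M}+LC_s/M.\tag{2}$$

Every epoch of our method opens with a full aggregation. Thus Top-$C$ rules based on losses, gradient norms or gradient alignment are strategies with $V_s=0$. Unbiased uniform, importance and stratified samplings have $\delta_s=0$. The server only needs to be able to sample from $P_s$.

## 3 Algorithms and Analysis

### 3.1 Motivation

After full aggregations at $x$ and $y$, the server can compute $\mathcal D(f_\pi-f)(x,y)$ for every $\pi$. It can therefore test all strategies at once. To finish after $\mathcal O(\log K)$ tests, however, each test must expose a constant fraction of the remaining weight. Following one strategy until it fails may expose only that strategy. Averaging does not solve the problem either, because a single prediction can be arbitrarily wrong.

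We follow the majority of a small random committee. This combines weighted majority (Littlestone and Warmuth, 1994), query by committee (Seung et al., 1992), and the selection of a central estimate (Nemirovski and Yudin, 1983). Two obstacles remain. A failed epoch does not reveal at which of its many steps the majority was wrong. Also, making every vote reliable by repetition would multiply the cost by a logarithm.

We handle both by checking the trajectory on dyadic scales. Related hierarchies appear in noisy computation (Feige et al., 1994) and nested variance reduction (Zhou et al., 2018). The increments $\mathcal Df_\pi$ of any cohort, however inaccurate, satisfy exact three-point identities. Hence strong majorities on neighboring scales must agree. Apart from sampling errors, an epoch can then fail in only two ways: its final majority is wrong, or most of its budget goes to pairs of points where many strategies err. In both cases, a useful test is easy to find.

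### 3.2 Partial Participation with Voting

The method, PPV, keeps a probability vector $w$ on the strategies and a number $\lambda$ that estimates the best price. When $\lambda\le L$, an epoch uses $\eta=\varepsilon/200$, $J=\lfloor\log_2(L/\lambda)\rfloor$ and, for $0\le j\le J$,

$$\begin{gathered}a_j=\min\{j,J-j\},\qquad r_j=2^j\eta/L,\qquad B_j=2^{j-J-a_j/2}M,\\ \eta_j=2^{-(J-j)/4}\eta,\qquad \theta_j=2\eta+6\sum_{i=1}^j\eta_i.\end{gathered}\tag{3}$$

Put $B_{J+1}=B_J$. For $v=(v_G,v_R)\in\mathbb R^d\times\mathbb R$, let $\|v\|_j=\max\{\|v_G\|,|v_R|/r_j\}$.

Let $P_{s,j}$ be the law of the average of $\lfloor B_j/C_s\rfloor$ independent cohorts from $P_s$, where an empty average is zero. Let $Q_j=\sum_sw_sP_{s,j}$.

- A *level-$j$ draw* is a fresh sample from $\frac12(Q_j+Q_{j+1})$.
- A *level-$j$ draw of $s$* is a fresh sample from $\frac12(P_{s,j}+P_{s,j+1})$.
- A cohort is *accurate* on $(j,x,y)$ if $\|\mathcal D(f_\pi-f)(x,y)\|_j\le\eta_j$.

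Each level-$j$ draw made by Vote below is *charged* $B_j$.

**Algorithm 1: PPV**

*Input:* $x=x^0$, accuracy $\varepsilon$, positive prior $w=w^0$, increment $\gamma>0$. Set $\lambda=L/M$ and repeat the following epoch.

1. Aggregate fully at $x$. If $\|\nabla f(x)\|\le\varepsilon$, output $x$.
2. If $\lambda>L$, set $x\leftarrow x-\nabla f(x)/L$ and end the epoch.
3. Obtain $P_1,\dots,P_K$ and run Descend$(J,x,\nabla f(x))$. Interrupt it once its total charge exceeds $2\cdot10^6M$.
4. If it returned a point $z$, aggregate fully at $z$.
   - If $\|\nabla f(z)\|\le\varepsilon$, output $z$.
   - Otherwise, if $f(z)\le f(x)-\varepsilon r_J/4$, set $x\leftarrow z$.
   - Otherwise, call Audit$(J,x,z)$.
5. If it was interrupted, pick one of its draws with probability proportional to the charge. Call Audit with the arguments of the vote that made this draw.

**Algorithm 2: Subroutines**

**Descend$(j,x,g)$.** Repeat the following *attempt*.

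1. If $j=0$, set $(\mathrm{flag},z)=(\mathrm{stop},x)$ when $\|g\|\le\varepsilon/2$. Otherwise set $(\mathrm{flag},z)=(\mathrm{move},x-r_0g/\|g\|)$.
2. If $j>0$, compute $(\mathrm{flag},y,v')=\text{Descend}(j-1,x,g)$. If the flag is stop, set $z=y$. Otherwise compute $(\mathrm{flag},z,v'')=\text{Descend}(j-1,y,g+v'_G)$.
3. Compute $v=\text{Vote}(j,x,z)$. Return $(\mathrm{flag},z,v)$ if the test for the current flag holds:

$$\text{move: }\ \langle g,z-x\rangle+v_R\le-(\varepsilon/2-\theta_j)r_j,\qquad \text{stop: }\ \|g+v_G\|\le\varepsilon/2+\theta_j.\tag{4}$$

**Vote$(j,x,y)$.** For $i=1,2,\dots$:

1. Put $n=1000(a_j+i)$ and make level-$j$ draws $\pi^0,\dots,\pi^n$. Evaluate $v^l=\mathcal Df_{\pi^l}(x,y)$ for each $l$.
2. Return $v^0$ if $\|v^l-v^0\|_j>2\eta_j$ for at most $n/10$ indices $l$. When $j=0$, also require $\|v^0\|_0\le2\eta$.

**Audit$(j,x,y)$.**

1. Aggregate fully at $x$ and $y$.
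2. Make one level-$j$ draw of each strategy. Let $E$ be the set of strategies whose draw is not accurate on $(j,x,y)$. This needs no further communication.
3. If $\sum_{s\in E}w_s\ge1/40$, perform an *update*: halve $w_s$ for $s\in E$, normalize $w$, and set $\lambda\leftarrow\lambda+\gamma$.

**Description of Algorithm 1.** Level $0$ takes one normalized gradient step. Level $j$ joins two pieces from level $j-1$ and checks the result with a new vote. Higher levels are visited less often, so they can average more cohorts. Committees have constant size at both ends of the hierarchy and are larger only in the middle. This keeps both the total error probability and the total cost summable.

**Analysis of Algorithm 1.** Call an epoch *useful* if it outputs a point, moves $x$, or performs an update. The first lemma assumes nothing about the quality of the strategies.

**Lemma 3.1.** *Under Assumption 2.1, every epoch uses $\mathcal O(M)$ communications. Conditionally on the past, it is useful with probability at least $1/100$. Every move decreases $f$ by at least $\varepsilon^2/(1600\lambda)$.*

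The second lemma shows that a good strategy rarely loses weight.

**Lemma 3.2.** *Suppose Assumption 2.1 holds, $\Lambda_s\le\lambda\le L$ and $\|x-y\|\le r_j$. Then a level-$j$ draw of $s$ is inaccurate on $(j,x,y)$ with probability at most $3(\Lambda_s/\lambda)^2$.*

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2(a) hold, and take $\gamma=\varepsilon^2/\Delta$. For any finite list of strategies, Algorithm 1 almost surely outputs an $\varepsilon$-stationary point. Its expected number of communications is*

$$\mathcal O\left(M+M\min\left\{\min_s\Big(\ln\frac1{w^0_s}+\frac{\Lambda_s\Delta}{\varepsilon^2}\Big),\ \frac{L\Delta}{\varepsilon^2}\right\}\right).$$

The uniform prior gives the bound in the abstract. We can also list all subsets of devices. Let $\delta(C)$ be the least Lipschitz constant of $\nabla\big(\frac1C\sum_{m\in A}f_m-f\big)$ over sets $A$ of size $C$.

**Corollary 3.4.** *Under Assumptions 2.1 and 2.2(a), one algorithm, given neither the best subset nor its size, finds an $\varepsilon$-stationary point with expected communication cost*

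$$\mathcal O\left(\min_{1\le C\le M}\Big\{MC\log\frac{eM}C+\big(M\delta(C)+CL\big)\frac\Delta{\varepsilon^2}\Big\}\right).$$

*Proof.* Give each nonempty subset of size $C$ a prior weight proportional to $2^{-C}/\binom MC$, and use $\binom MC\le(eM/C)^C$. □

The weights can be kept across a sequence of subproblems. This allows acceleration without repeating the search for each subproblem.

**Theorem 3.5.** *Suppose Assumptions 2.1 and 2.2(b) hold, and let $0<\varepsilon\le\Delta$. There is a method that knows no $\delta_s$ or $V_s$ and almost surely outputs $x$ with $f(x)-\min f\le\varepsilon$. Its expected number of communications is*

$$\mathcal O\left(M\min_s\Big\{\ln\frac1{w_s^0}+\sqrt{1+\frac{\Lambda_s}\mu}\,\log\frac{2L}\mu\,\log\frac{2\Delta}\varepsilon\Big\}\right).$$

The proofs are in Appendix B.

### 3.3 Lower Bound

The next result covers all algorithms in the model of Section 2. They may contact any device at any point and need not follow a listed strategy.

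**Theorem 3.6.** *There are absolute constants $c,c_0>0$ with the following property. Let $1\le C\le M/2$, $1\le K\le\binom MC$, $\delta,V\ge0$ and $L\Delta/\varepsilon^2\ge c_0(1+\ln K)^{14}$. Define*

$$U=\min\left\{M+M\ln K+\big(M\delta+\sqrt{MC}\,V+CL\big)\frac\Delta{\varepsilon^2},\ \frac{ML\Delta}{\varepsilon^2}\right\}.$$

*There are a dimension $d$ and a list of at most $K$ strategies of cohort size $C$ for which the following holds. Call a problem admissible if it satisfies Assumptions 2.1 and 2.2(a) and some listed strategy has $\delta_s\le\delta$ and $V_s\le V$. Suppose a randomized algorithm finds an $\varepsilon$-stationary point with probability at least $2/3$ on every admissible problem. Then it uses at least $cU$ expected communications on one of them.*

*For $V=0$, the list can be taken to consist of fixed, equally weighted subsets of size $C$.*

Together with Theorem 3.3, this shows that the worst-case complexity is $\Theta(U)$ in the stated range. Enlarging the list enlarges the admissible class. Hence the case $V=0$, $K=\binom MC$ applies to the list of all subsets of size $C$. The proof is in Appendix C.

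### 3.4 Discussion

For one unbiased strategy, Theorem 3.3 recovers the rate of Tyurin et al. (2022) without knowing the variance constant. For one fixed cohort, it gives the term $M\delta\Delta/\varepsilon^2$ familiar from similarity methods. Unlike the bound for PPBC, it contains no $\varepsilon^{-4}$ term and improves when the strategy fits the data.

Searching can improve the leading term polynomially in $M$. Suppose all $f_m$ are $L$-smooth and an unknown subset of size $C$ has bias at most $CL/M$. The worst-case leading term for uniform sampling is $\sqrt ML\Delta/\varepsilon^2$. Corollary 3.4 gives $CL\Delta/\varepsilon^2$, plus a term independent of $\varepsilon$. Adding uniform sampling to the list with prior weight $1/2$ retains its guarantee when no such subset exists.

The results have the following limits.

- We use exact losses and gradients, whereas PPBC also handles stochastic gradients. Like PPBC, we need full aggregations.
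- The server's computation is at least linear in $K$. The absolute constants are large, and we report no experiments.
- The hard instances may have very large individual smoothness constants, as Assumption 2.1 allows. The lower bound does not cover models that count a whole local solve as one communication.
- We do not claim that Theorem 3.5 is optimal.

## References

Anonymous. A strategy-agnostic framework for partial participation in federated learning. Manuscript under double-blind review, n.d.

R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, and J. Bilmes. Diverse client selection for federated learning via submodular maximization. *ICLR*, 2022.

Z. Borsos, S. Curi, K. Y. Levy, and A. Krause. Online variance reduction with mixtures. *ICML*, 2019.

Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

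Y. J. Cho, J. Wang, and G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

U. Feige, P. Raghavan, D. Peleg, and E. Upfal. Computing with noisy information. *SIAM Journal on Computing*, 1994.

X. Jiang, A. Rodomanov, and S. U. Stich. Non-convex federated optimization under cost-aware client selection. arXiv:2512.05327, 2025.

D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to distributed optimization under similarity. arXiv:2205.15136, 2022.

Z. Li, H. Bao, X. Zhang, and P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

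N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

B. Mirzasoleiman, J. Bilmes, and J. Leskovec. Coresets for data-efficient training of machine learning models. *ICML*, 2020.

R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 2013.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

H. S. Seung, M. Opper, and H. Sompolinsky. Query by committee. *COLT*, 1992.

O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

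A. Tyurin, L. Sun, K. Burlachenko, and P. Richtárik. Sharper rates and flexible framework for nonconvex SGD with client and data sampling. arXiv:2206.02275, 2022.

S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

S. Wang and M. Ji. A unified analysis of federated learning with arbitrary client participation. *NeurIPS*, 2022.

B. Woodworth, K. Mishchenko, and F. Bach. Two losses are better than one: Faster optimization using a cheaper proxy. arXiv:2302.03542, 2023.

H. Zhang, C. Figueiredo Pereira, M. Siew, X. Liu, C. Joe-Wong, and R. El-Azouzi. FedSteer: Taming extreme gradient staleness in federated learning with corrective projections and caching. arXiv:2606.10124, 2026.

B. Zhao et al. Adaptive client sampling in federated learning via online learning with bandit feedback. arXiv preprint, 2021.

D. Zhou, P. Xu, and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.

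# Appendix

## A General Statements

All hidden constants are absolute. Every continuously differentiable $\varphi$ satisfies

$$\begin{aligned}G\varphi(x,z)&=G\varphi(x,y)+G\varphi(y,z),\\ R\varphi(x,z)&=R\varphi(x,y)+R\varphi(y,z)+\langle G\varphi(x,y),z-y\rangle,\end{aligned}\tag{Add}$$

$$R\varphi(x,y)=\int_0^1\langle G\varphi(x,x+t(y-x)),y-x\rangle\,dt.\tag{Int}$$

Hoeffding's inequality bounds each one-sided deviation of size $t$ of the mean of $n$ independent Bernoulli variables by $e^{-2nt^2}$.

The definitions in (3) give

$$\frac L{2\lambda}<2^J\le\frac L\lambda,\qquad \theta_J\le40\eta,\qquad B_j\le B_{j+1}\le3B_j,\qquad 2^{-3(J-j)/2}M\le B_j\le M.\tag{5}$$

Each value of $a_j$ occurs at most twice, so

$$\sum_j2^{-a_j}\le4,\qquad\sum_j(a_j+1)2^{-a_j/2}\le24.\tag{6}$$

By induction, every call Vote$(j,x,y)$ has $\|x-y\|\le r_j$.

## B Proofs for Algorithm 1

Fix an epoch with $\lambda\le L$, together with its weights and distributions. We use two notions.

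- A triple $(j,x,y)$ is *good* if a level-$j$ draw is inaccurate on it with probability at most $1/20$. Otherwise it is *bad*.
- A value $v$ is *popular* for $(j,x,y)$ if a level-$j$ draw satisfies $\|\mathcal Df_\pi(x,y)-v\|_j>2\eta_j$ with probability less than $1/6$.

The next two lemmas concern runs without interruption, which may be infinite. Their probability bounds hold conditionally on everything that precedes the call in question.

**Lemma B.1.** *A level-$j$ vote returns an unpopular value with probability at most $p_j=10^{-3}2^{-a_j}$. On a good triple, it makes at most $1300(a_j+1)$ draws in expectation.*

*Proof.* Condition on $v^0$ in iteration $i$. If it is unpopular, Hoeffding's inequality bounds its acceptance probability by $e^{-2n(1/6-1/10)^2}\le e^{-8(a_j+i)}$. The sum over $i\ge1$ is at most $p_j$.

Now let the triple be good, and suppose $\pi^0$ is accurate. Every accurate draw then gives a value within $2\eta_j$ of $v^0$. For $j=0$, smoothness of $f$ also gives $\|v^0\|_0\le Lr_0+\eta_0\le2\eta$. Thus an iteration fails to return with probability at most

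$$\tfrac1{20}+e^{-2n(1/10-1/20)^2}\le\tfrac1{20}+e^{-5}<\tfrac1{10}.$$

The expected number of draws is at most $\sum_{i\ge1}10^{1-i}(1000(a_j+i)+1)\le1300(a_j+1)$. □

**Lemma B.2.** *A call of Descend at level $J$ returns an unpopular value with probability at most $1/500$. The expected charge of all its draws on good triples is at most $10^5M$.*

*Proof.* An attempt *fails* if it reaches test (4) and the test is false.

Level-$0$ attempts never fail. For the flag stop, $z=x$ and $v=0$. For the flag move, $\langle g,z-x\rangle\le-\varepsilon r_0/2$ and $v_R\le2\eta r_0$.

Let $j\ge1$. We claim that an attempt passes whenever $v'$, $v''$ and $v$ are popular. If the second recursive call is skipped, put $v''=0$, which is popular for $(j-1,y,y)$.

The laws of level-$(j-1)$ and level-$j$ draws both dominate $\frac12Q_j$. Hence each of the three exceptional events in the definition of popularity has $Q_j$-probability less than $1/3$. Some cohort avoids all three. Applying (Add) to this cohort gives

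$$\|v_G-v_G'-v_G''\|\le2\eta_j+4\eta_{j-1}\le6\eta_j,$$

$$|v_R-v_R'-v_R''-\langle v_G',z-y\rangle|\le2\eta_jr_j+6\eta_{j-1}r_{j-1}\le6\eta_jr_j.$$

The recursive calls passed their own tests. For the flag stop, this yields

$$\|g+v_G\|\le\|g+v_G'+v_G''\|+6\eta_j\le\varepsilon/2+\theta_j.$$

For the flag move, both recursive calls returned move, so

$$\begin{aligned}\langle g,z-x\rangle+v_R&\le\big[\langle g,y-x\rangle+v_R'\big]+\big[\langle g+v_G',z-y\rangle+v_R''\big]+6\eta_jr_j\\&\le-(\varepsilon/2-\theta_{j-1})r_j+6\eta_jr_j=-(\varepsilon/2-\theta_j)r_j.\end{aligned}$$

This proves the claim.

Put $\phi_0=0$ and $\phi_j=4p_{j-1}+p_j$. We show by induction that a level-$j$ attempt fails with probability at most $\phi_j$, and that a level-$j$ call returns an unpopular value with probability at most $2p_j$. The first assertion follows from the claim, the second assertion at level $j-1$, and Lemma B.1. It implies that a call starts at most $(1-\phi_j)^{-1}\le2$ attempts in expectation. Each attempt holds at most one level-$j$ vote, which gives the second assertion.

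By (6), $\sum_j\phi_j\le1/50$. Each attempt makes at most two recursive calls. Therefore the expected total number of level-$j$ attempts is at most

$$2^{J-j}\prod_{i=j}^J(1-\phi_i)^{-1}\le2\cdot2^{J-j}.$$

By Lemma B.1 and (6), the expected charge on good triples is at most

$$\sum_j2\cdot2^{J-j}\cdot1300(a_j+1)B_j=2600M\sum_j(a_j+1)2^{-a_j/2}\le10^5M.\qquad\square$$

**Proof of Lemma 3.1.** If $\lambda>L$, the epoch either outputs $x$ or decreases $f$ by at least $\varepsilon^2/(2L)$. Assume from now on that $\lambda\le L$ and that the epoch reaches Step 3.

A level-$j$ draw takes at most $2B_{j+1}\le6B_j$ communications. Each charge lies in $[B_0,M]$, so the epoch is finite and its total charge is $\mathcal O(M)$. It contains at most four full aggregations. By (5), a move decreases $f$ by at least $\varepsilon r_J/4\ge\varepsilon^2/(1600\lambda)$.

In an audit of a bad triple, the weight of $E$ lies in $[0,1]$ and has expectation above $1/20$. Hence an update occurs with probability at least $1/40$.

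Couple the epoch with the uninterrupted run. By Lemma B.2 and Markov's inequality, with probability at least $0.89$ that run charges at most $10^6M$ on good triples and does not return an unpopular value. On this event, there are three cases.

1. *The run is interrupted.* At least half of its charge is on bad triples. An update follows with probability at least $1/80$.
2. *It returns $z$, and $(J,x,z)$ is good.* Some cohort is both accurate and within $2\eta$ of the returned value $v$. Thus $\|v-\mathcal Df(x,z)\|_J\le3\eta$. Since $\theta_J+3\eta<\varepsilon/4$, test (4) gives either $\|\nabla f(z)\|\le\varepsilon$ or $f(z)\le f(x)-\varepsilon r_J/4$. The epoch is useful.
3. *It returns $z$, and $(J,x,z)$ is bad.* Unless the epoch outputs $z$ or moves to it, this triple is audited. An update then follows with probability at least $1/40$.

The epoch is therefore useful with probability at least $0.89/80>1/100$. □

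**Proof of Lemma 3.2.** We have $B_j\ge B_0\ge M\lambda/L\ge C_s$. So each component of the draw averages $b\ge B_j/(2C_s)$ independent cohorts. For their average $\pi$, Definition 2.3 gives, for all $x',y'$,

$$\big(\mathbb E\|G(f_\pi-f)(x',y')\|^2\big)^{1/2}\le(\delta_s+V_s/\sqrt b)\|x'-y'\|.$$

By (Int) and Minkowski's inequality, the root mean square of $R(f_\pi-f)(x,y)$ is at most $(\delta_s+V_s/\sqrt b)r_j^2/2$. From (5),

$$\delta_s+V_s/\sqrt b\le\sqrt2\,\Lambda_s2^{3(J-j)/4},\qquad r_j\le2^{j-J}\eta/\lambda.$$

Hence $\mathbb E\|\mathcal D(f_\pi-f)(x,y)\|_j^2\le\frac52(\Lambda_s/\lambda)^2\eta_j^2$. Markov's inequality finishes the proof. □

### B.1 Proof for the Non-Convex Case

We prove a statement that also covers a sequence of subproblems. If the server adds a known smooth function to $f$ and to every $f_\pi$, the differences $f_\pi-f$ do not change. All the lemmas above then remain valid, with $L$ denoting the smoothness constant of the new objective.

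**Proposition B.3.** *Run Algorithm 1 at most $S$ times in succession on such $L$-smooth objectives, keeping $w$ and $\lambda$ between runs. The objectives, starting points and accuracies $\varepsilon_i$ may be chosen adaptively. Suppose the initial gaps $\Delta_i$ always satisfy $\sum_i\Delta_i/\varepsilon_i^2\le1/\gamma$. Then, for every $s$, the expected total number of epochs is*

$$\mathcal O\big(S+\min\{\ln(1/w_s^0)+\Lambda_s/\gamma,\ L/\gamma\}\big).$$

*Proof.* Stop the process after at most $N_0$ epochs. Let $N$ be the number of epochs and $n$ the number of updates. Throughout, $\lambda\le L/M+n\gamma$. By Lemma 3.1, there are at most $1600(L/(M\gamma)+n)$ moves, and

$$\mathbb EN\le100\Big(S+\frac{1600L}{M\gamma}+1601\,\mathbb En\Big).\tag{7}$$

Updates cease once $\lambda>L$, so $n\le1+L/\gamma$. This gives the second bound in the minimum.

For the first, fix $s$ with finite price and let $h$ be the number of times $w_s$ is halved. Each update reduces the total weight to at most $1-1/80$ before normalization. Since the final weight of $s$ is at most one,

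$$w_s^0\,2^{-h}(1-1/80)^{-n}\le1,\qquad\text{so}\qquad n\le80\big(\ln(1/w_s^0)+h\big).\tag{8}$$

At most $1+10^4\Lambda_s/\gamma$ updates occur while $\lambda<10^4\Lambda_s$. In each later epoch, Lemma 3.2 bounds the conditional probability of halving $w_s$ by $3\cdot10^{-8}$. Thus

$$\mathbb Eh\le1+10^4\Lambda_s/\gamma+3\cdot10^{-8}\,\mathbb EN.$$

Substitute this bound and (8) into (7). The coefficient of $\mathbb EN$ on the right is $100\cdot1601\cdot80\cdot3\cdot10^{-8}<1/2$. Since $L/M\le\Lambda_s$, we obtain $\mathbb EN=\mathcal O(S+\ln(1/w_s^0)+\Lambda_s/\gamma)$. Finally, let $N_0\to\infty$. □

**Proof of Theorem 3.3.** Apply Proposition B.3 with $S=1$ and $\gamma=\varepsilon^2/\Delta$. Each epoch costs $\mathcal O(M)$, and the output is always verified by a full aggregation. □

### B.2 Proof for the Strongly Convex Case

**Proof of Theorem 3.5.** We use an accelerated proximal scheme of the type studied by Monteiro and Svaiter (2013), Lin et al. (2015) and Kovalev et al. (2022). Its short analysis is included for completeness.

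*Outer steps.* Fix $\nu\ge\mu$, put $\tau=\sqrt{\mu/(\mu+\nu)}$, and start from $x=u=x^0$. In each step, set

$$y=\frac{x+\tau u}{1+\tau},\qquad A(z)=f(z)+\frac\nu2\|z-y\|^2.$$

Find $x^+$ with $\|\nabla A(x^+)\|\le\nu\|x^+-y\|$. Then put $g=\nabla f(x^+)$ and $u^+=(1-\tau)u+\tau(x^+-g/\mu)$.

The condition on $x^+$ is equivalent to $\langle g,y-x^+\rangle\ge\|g\|^2/(2\nu)$. Let $x^*$ minimize $f$, and let $\Psi=f(x)-f(x^*)+\frac\mu2\|u-x^*\|^2$. Convexity of the squared norm and strong convexity of $f$ give

$$\frac\mu2\|u^+-x^*\|^2\le(1-\tau)\frac\mu2\|u-x^*\|^2-\tau\big(f(x^+)-f(x^*)\big)-\tau(1-\tau)\langle g,u-x^+\rangle+\frac{\tau^2\|g\|^2}{2\mu}.$$

Using $f(x^+)\le f(x)-\langle g,x-x^+\rangle$, we get

$$\Psi^+\le(1-\tau)\Psi-(1-\tau^2)\langle g,y-x^+\rangle+\frac{\tau^2\|g\|^2}{2\mu}\le(1-\tau)\Psi.$$

Initially $\Psi\le2\Delta$, so $\lceil\tau^{-1}\ln(2\Delta/\varepsilon)\rceil$ steps suffice.

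*Inner runs.* We have $\|\nabla A(y)\|\le\|\nabla A(x^+)\|+(L+\nu)\|x^+-y\|$. It is therefore enough to achieve

$$\|\nabla A(x^+)\|\le\frac{\|\nabla A(y)\|}{2+L/\nu}.$$

Starting at $y$, use Algorithm 1 to halve the gradient norm of $A$ a total of $\lceil\log_2(2+L/\mu)\rceil$ times. Stop early if the gradient vanishes. A run that starts with gradient norm $\zeta$ has gap at most $\zeta^2/(2\nu)$ and accuracy $\zeta/2$. Hence $\Delta_i/\varepsilon_i^2\le2/\nu$.

The total number of runs is at most

$$S(\nu)=\big\lceil\sqrt{1+\nu/\mu}\,\ln(2\Delta/\varepsilon)\big\rceil\cdot\lceil\log_2(2+L/\mu)\rceil.$$

Replacing $L$ by $L+\nu$ raises each price by at most $\nu$. Proposition B.3 with $\gamma=\nu/(2S(\nu))$ bounds the expected number of epochs by

$$\mathcal O\big(\ln(1/w_s^0)+(1+\Lambda_s/\nu)S(\nu)\big).\tag{9}$$

*Unknown price.* For $i=0,1,\dots$, run this scheme afresh with $\nu_i=4^i\mu$. Abort trial $i$ after $c'S(\nu_i)$ epochs, where $c'$ is a large absolute constant. The first completed trial gives a correct output.

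Let $i_*$ be the least index with $\nu_i\ge\Lambda_s$ and $S(\nu_i)\ge\ln(1/w_s^0)$. By (9) and Markov's inequality, each trial $i\ge i_*$ is aborted with conditional probability at most $1/4$. Since $S(\nu_i)=\Theta(2^iS(\mu))$, the expected total number of epochs is

$$\mathcal O\big(S(\nu_{i_*})\big)=\mathcal O\big(\ln(1/w_s^0)+\sqrt{1+\Lambda_s/\mu}\,S(\mu)\big).$$

This holds for every $s$ with finite price. □

## C Proofs for the Lower Bound

We take $x^0=0$. Stopping an algorithm at six times its worst expected cost leaves a success probability of at least $1/2$. It therefore suffices to consider algorithms that always use at most $Q$ communications and succeed with probability at least $1/2$, and to show $Q=\Omega(U)$.

Call a finite family $\{F_\sigma\}$ *$q$-hard* if every randomized algorithm making fewer than $q$ calls to $(F_\sigma,\nabla F_\sigma)$ finds an $\varepsilon$-stationary point with probability less than $1/4$. Here $\sigma$ is uniformly random.

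### C.1 Hiding a Function among Devices

The first lemma is a form of additive secret sharing.

**Lemma C.1.** *Let $\{F_\sigma\}$ be $q$-hard. Split the devices into public ones, whose functions do not depend on $\sigma$, and one or two groups of at least $n$ devices each. Prescribe the sum over group $i$ to be $c_iF_\sigma+H_i$, with fixed $c_i$ and $H_i$, in such a way that $f=F_\sigma$. An algorithm that succeeds with probability at least $1/2$ on all such problems has $Q\ge nq/16$.*

*Proof.* Consider a group $A$ with prescribed sum $Y_\sigma$. Choose a holder $m_0\in A$ uniformly. Take independent standard Gaussians $\xi_{m,\sigma'}$, and let $\bar\xi_{\sigma'}$ be their mean over $m\in A$. For $\omega>0$, set

$$f_m=\mathbf 1\{m=m_0\}Y_\sigma+\omega\sum_{\sigma'}(\xi_{m,\sigma'}-\bar\xi_{\sigma'})Y_{\sigma'},\qquad m\in A.$$

These functions sum to $Y_\sigma$. If there are two groups, treat them independently.

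Given $\sigma$ and $m_0$, the array of coefficients is Gaussian. Its covariance is $\omega^2$ times the projection onto arrays that sum to zero over $m$. Changing $m_0$ shifts its mean by a vector of length $\sqrt2$ in this subspace. For large $\omega$, the laws for different holders are therefore within $1/|A|$ in total variation. The same holds for the transcripts.

Let $N_m$ count the contacts with device $m$, let $\mathbb E_m$ denote expectation when $m$ is the holder, and fix $m_1\in A$. The expected number of contacts with the holder is

$$\frac1{|A|}\sum_{m\in A}\mathbb E_mN_m\le\frac1{|A|}\sum_{m\in A}\mathbb E_{m_1}N_m+\frac Q{|A|}\le\frac{2Q}n.$$

By Markov's inequality, with probability at least $1/4$ the algorithm both succeeds and contacts holders at most $16Q/n$ times.

A simulator can draw the holders and the Gaussians without knowing $\sigma$. It needs a call to $F_\sigma$ only when a holder is contacted. Hardness now gives $16Q/n\ge q$. □

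### C.2 Two Hard Families

The first family is a finite version of the construction of Carmon et al. (2020). The proof follows theirs.

**Lemma C.2.** *There is an absolute $c_1>0$ with the following property. If $T=\lfloor c_1\ell\Delta/\varepsilon^2\rfloor\ge1$, there is a finite family of $\ell$-smooth functions with initial gap at most $\Delta$ such that fewer than $T$ calls find an $\varepsilon$-stationary point of a random member with probability at most $1/10$.*

*Proof.* Carmon et al. (2020, Section 4) construct a smooth $\bar F:\mathbb R^T\to\mathbb R$ with these properties:

1. $\bar F(0)-\inf\bar F\le12T$, $\|\nabla\bar F\|\le23\sqrt T$, and $\nabla\bar F$ is $\mathcal O(1)$-Lipschitz.
2. If $|z_T|<1$, then some $j$ has $|z_j|<1$ and $|\partial_j\bar F(z)|>1$.
3. If $|z_j|<1/2$ for all $j\ge t$, then $\bar F(y)=\bar F(y_1,\dots,y_t,0,\dots,0)$ for $y$ near $z$.

Let $r=230\sqrt T$, $\kappa(x)=\sqrt{1+\|x\|^2/r^2}$ and $\rho(x)=x/\kappa(x)$. For $x\in\mathbb R^{T\times n}$ and $\sigma\in\{1,\dots,n\}^T$, define

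$$F_\sigma(x)=\bar F\big(\rho(x)_{1,\sigma_1},\dots,\rho(x)_{T,\sigma_T}\big)+\|x\|^2/10.$$

The Jacobian of $\rho$ is $(I-\rho\rho^\top/r^2)/\kappa$. It has norm at most $1/\kappa$ and is $\mathcal O(1/r)$-Lipschitz. Thus $F_\sigma$ is $\mathcal O(1)$-smooth, and its gap is at most $12T$.

Suppose $|\rho(x)_{T,\sigma_T}|<1$. If $\|x\|>r/2$, then $\|\nabla F_\sigma(x)\|\ge23\sqrt T(1-2/\sqrt5)>1/2$. Otherwise take $j$ from property 2. The partial derivative of $F_\sigma$ in coordinate $(j,\sigma_j)$ has magnitude at least $2/\sqrt5-1/20-\sqrt5/10>1/2$.

Pad the run to $T-1$ calls and regard the output as the $T$-th point. Consider a modified run in which call $t$ is answered with the arguments of $\bar F$ beyond the $t$-th set to zero. Its $t$-th point $x^t$ is independent of $\sigma_t,\dots,\sigma_T$. At most $4r^2$ entries of $\rho(x^t)$ have magnitude at least $1/2$. So, with probability at least $1-4r^2T^2/n$, we have $|\rho(x^t)_{j,\sigma_j}|<1/2$ for all $j\ge t$ and all $t$.

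On this event, property 3 shows that the real and modified runs coincide, and the output has gradient norm above $1/2$. Take $n\ge40r^2T^2$. Rescaling the argument and the value gives smoothness $\ell$, threshold $\varepsilon$ and gap $\mathcal O(T\varepsilon^2/\ell)$. □

The second family accounts for the search. Like the construction of Vavasis (1993), it hides the solution at the end of a path. We also need each member to be a sum of pieces from a small public library, so that it is the objective of a cohort.

**Lemma C.3.** *Let $b,D$ be positive integers and $N=bD$. Suppose $N>8$, $(N+1)^2\le2^D$ and $L\Delta/\varepsilon^2\ge c_2N^{14}$, where $c_2$ is a large absolute constant. Then there are smooth functions $\varphi_{i,\beta}$, for $1\le i\le b$ and $\beta\in\{\pm1\}^D$, such that the sums*

$$F_\sigma=\sum_{i=1}^b\varphi_{i,\sigma_i},\qquad\sigma\in(\{\pm1\}^D)^b,$$

*are $L$-smooth, have initial gap at most $\Delta$, and form an $N/8$-hard family.*

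*Proof.* **Construction.** Fix a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$p_\beta(t)=\big(\beta_l\,\vartheta(t-l+1)\big)_{l=1}^D,\qquad\chi(v)=\vartheta(1-4\|v\|^2),\qquad\psi(z)=\int_{-\infty}^z\vartheta(t)\,dt.$$

The first and second derivatives of these maps are $\mathcal O(1)$. For $p_\beta$, this holds because at most one coordinate varies at a time. The function $\psi$ is $1$-Lipschitz and satisfies $\max\{z-1,0\}\le\psi(z)\le\max\{z,0\}$.

Write $x=(t_i,u_i)_{i=1}^b$ with $t_i\in\mathbb R$ and $u_i\in\mathbb R^D$. Put

$$s_i=\psi\Big(-\ln\Big(e^{-8N}+\sum_{k<i}e^{-t_k}\Big)-D-1\Big).$$

Then $0\le s_i\le8N$. The function $s_i$ is $1$-Lipschitz in the maximum norm and has $\mathcal O(1)$ second derivatives. It vanishes near any point where some $k<i$ has $t_k\le D$.

Define $\Phi=(\Phi_1,\dots,\Phi_b)$ by $\Phi_i(x)=(t_i',u_i')$, where

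$$v_i=u_i-p_{\sigma_i}(t_i),\qquad t_i'=t_i-s_i\chi(v_i),\qquad u_i'=v_i+p_{\sigma_i}(t_i').$$

If $s_i\chi(v_i)=0$, then $\Phi_i(x)=(t_i,u_i)$. Set $\varphi_{i,\sigma_i}=\sqrt{1+\|\Phi_i\|^2}$. This function depends on $\sigma$ only through $\sigma_i$.

**Stationary points.** The map $\Phi$ has a smooth inverse, computed block by block:

$$v_i=u_i'-p_{\sigma_i}(t_i'),\qquad t_i=t_i'+s_i\chi(v_i),\qquad u_i=v_i+p_{\sigma_i}(t_i).$$

Perturb the value of $\Phi$ by a vector of norm $\zeta$. The change in $t_i$ is at most $\mathcal O(N\zeta)$ plus the largest change among $t_1,\dots,t_{i-1}$. Thus each block changes by $\mathcal O(bN\zeta)$. It follows that $\Phi^{-1}$ is $\ell_*$-Lipschitz for some $\ell_*\ge1$ with $\ell_*=\mathcal O(N^{5/2})$.

Let $x_\sigma=\Phi^{-1}(0)$. At this point $v_i=0$ and $t_i=s_i$. Since $\ln b\le D$,

$$t_i\ge\min\{8N,t_1,\dots,t_{i-1}\}-\ln b-D-2\ge\min\{8N,t_1,\dots,t_{i-1}\}-4D.$$

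Hence $t_i\ge4N\ge D$ and $u_i=\sigma_i$ for every $i$. Distinct points $x_\sigma$ are therefore at distance at least $2$.

We have $\nabla F_\sigma=(\partial\Phi)^\top y$, where $y_i=\Phi_i/\sqrt{1+\|\Phi_i\|^2}$. Moreover, $\|y\|^2\ge\|\Phi\|^2/(1+\|\Phi\|^2)$. If $\|x-x_\sigma\|\ge1/2$, then $\|\Phi(x)\|\ge1/(2\ell_*)$, and so

$$\|\nabla F_\sigma(x)\|\ge\|y\|/\ell_*>1/(3\ell_*^2)=\Omega(N^{-5}).\tag{10}$$

The first and second derivatives of $\Phi_i$ are $\mathcal O(N)$ and $\mathcal O(N^2)$. Hence $F_\sigma$ is $\mathcal O(N^3)$-smooth. At $x=0$ we have $\|\Phi_1\|\le8N$ and $\Phi_i=0$ for $i>1$, so the gap is at most $8N$.

Rescale so that the smoothness bound becomes $L$ and the threshold in (10) becomes $\varepsilon$. The gap becomes $\mathcal O(N^{14}\varepsilon^2/L)$, which is at most $\Delta$ for large $c_2$. Each point is now $\varepsilon$-stationary for at most one $\sigma$. We keep the original coordinates for the rest of the proof.

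**Information in one call.** Let $\operatorname{sign}$ act coordinatewise, with $\operatorname{sign}0=1$. Given a query $x$, let $i$ be the first block with $t_i\le D$, or $i=b+1$ if there is none.

- For $k>i$, the function $s_k$ vanishes near $x$. So $\Phi_k$ is locally independent of $\sigma$.
- For $k<i$, we have $p_{\sigma_k}(t_k)=\sigma_k$. If $\operatorname{sign}u_k\ne\sigma_k$, then $\|v_k\|\ge1$, and $\Phi_k=(t_k,u_k)$ near $x$. Otherwise, $\sigma_k$ can be read from the query.
- For $k=i$, let $l=\max\{0,\lfloor t_i\rfloor\}$. If $\operatorname{sign}u_i$ and $\sigma_i$ differ in one of their first $l$ entries, then again $\Phi_i=(t_i,u_i)$ near $x$. Otherwise, since $t_i'\le t_i<l+1$, the map $\Phi_i$ is locally determined by the query and entry $l+1$ of $\sigma_i$, if that entry exists.

The answer is thus determined by $x$, one ternary symbol, and the set of blocks $k$ with $\operatorname{sign}u_k=\sigma_k$.

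**Counting runs.** Fix the algorithm's randomness and allow $q<N/8$ calls. For each block $k$, record the first call at which $\operatorname{sign}u_k=\sigma_k$, or that there is none. That call reveals $\sigma_k$, so it determines all later tests on the block. The run is determined by these $b$ records and by $q$ ternary symbols. The number of possible outputs is therefore at most

$$3^q(q+1)^b\le2^{N/4}\,2^{N/2}.$$

Each output solves at most one of the $2^N$ problems. The success probability is at most $2^{-N/4}<1/4$. □

### C.3 Proof of Theorem 3.6

Define

$$U_1=M,\qquad U_2=\frac{M\min\{\delta,L\}\Delta}{\varepsilon^2},\qquad U_3=\frac{CL\Delta}{\varepsilon^2},$$

$$U_4=\frac{\min\{\sqrt{MC}\,V,ML\}\Delta}{\varepsilon^2},\qquad U_5=M\ln K.$$

Their sum is at least $U$. It suffices to give, for each $i$, a list that forces $Q=\Omega(U_i)$. Whenever $U_i=\mathcal O(M)$, the list for $U_1$ does so. With $c_0$ large, we may therefore assume that the values of $T$ used below are at least one.

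For the first three terms, the list has one strategy, which averages devices $1,\dots,C$.

**Initialization.** Let $F_\sigma(x)=\frac L2\|x-2\varepsilon e_\sigma/L\|^2$, where $e_1,\dots,e_5$ is the standard basis of $\mathbb R^5$. The gap is $2\varepsilon^2/L\le\Delta$. The five sets of $\varepsilon$-stationary points are disjoint, so the family is $1$-hard. Give $\frac L2\|x\|^2$ to each of the first $C$ devices. Let the others form one group, whose sum makes $f=F_\sigma$. Then $f_\pi-f$ is affine, so the bias is zero. Lemma C.1 gives $Q\ge M/32$.

**Bias.** Take Lemma C.2 with $\ell=\min\{\delta,L\}$. Give the zero function to the first $C$ devices, and let the others sum to $MF_\sigma$. The bias is at most $\ell$. Lemma C.1 gives $Q\ge MT/32=\Omega(U_2)$.

**Cohort size.** Take Lemma C.2 with $\ell=L$. Let the first $C$ devices sum to $CF_\sigma$ and the others to $(M-C)F_\sigma$. The bias is zero, and both groups have at least $C$ devices. Lemma C.1 gives $Q\ge CT/16=\Omega(U_3)$.

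**Deviation.** We use a direct sum, as in Fang et al. (2018). The single strategy averages $C$ independent uniformly chosen devices. Apply Lemma C.2 with $\ell=\min\{\sqrt{MC}\,V,ML\}$ and accuracy $2\varepsilon\sqrt M$. Write $x=(x_1,\dots,x_M)$ and set $f_m(x)=F_{\sigma^m}(x_m)$, with independent $\sigma^m$.

Then $f$ is $(\ell/M)$-smooth and has gap at most $\Delta$. The strategy is unbiased, and its squared deviation is at most $\ell^2/(MC)\le V^2$.

Call block $m$ solved if $\|\nabla F_{\sigma^m}(x_m)\|\le2\varepsilon\sqrt M$ at the output. An $\varepsilon$-stationary point solves at least $3M/4$ blocks. If $Q\le MT/4$, then at most $M/4$ devices are contacted $T$ or more times. Success thus requires solving at least $M/2$ blocks with fewer than $T$ contacts each.

For each block, this has probability at most $1/10$ by Lemma C.2, because the other blocks can be simulated. Markov's inequality bounds the success probability by $1/5$. Hence $Q>MT/4=\Omega(U_4)$.

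**Search.** The previous cases cover bounded $K$ and the case $U_5\le U_3$. We may therefore assume that $K$ is large and that

$$\frac MC>\frac{L\Delta}{\varepsilon^2\ln K}\ge(\ln K)^{13}.$$

Choose

$$D=\Big\lfloor\log_2\min\Big\{K,\frac M{2C}\Big\}\Big\rfloor,\qquad b=\min\Big\{C,\Big\lfloor\frac{\log_2K}D\Big\rfloor\Big\},\qquad N=bD.$$

Then $N\le\log_2K$ and, for large $K$, $2^D\ge(N+1)^2$.

We also have $N\ge\frac15\log_2K$. This is immediate if $D=\lfloor\log_2K\rfloor$ or $b=\lfloor(\log_2K)/D\rfloor$. In the remaining case, $b=C$ and

$$\log_2K\le C\log_2(eM/C)\le C(D+4)\le5N.$$

Thus Lemma C.3 applies when $c_0$ is large.

Create $b2^D$ public devices, where device $(i,\beta)$ holds $C\varphi_{i,\beta}$. Add $C-b$ public devices holding zero. This uses at most $C2^D\le M/2$ devices. The remaining devices form one group, whose sum makes $f=F_\sigma$.

For each $\sigma'$, list the equally weighted cohort consisting of the devices $(i,\sigma_i')$ and the $C-b$ zero devices. The list has $2^N\le K$ members. The member indexed by $\sigma$ has $f_\pi=F_\sigma=f$, so its bias and deviation are zero. Lemmas C.1 and C.3 give $Q\ge MN/256=\Omega(U_5)$.

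When $V=0$, we have $U_4=0$, and every list used above consists of fixed, equally weighted subsets of size $C$. □
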